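# Ledgers and Fair Lotteries without Setup, with Inverse-Polynomial Error, against Coalitions below Two Fifths

Claude

*Autonomous unpublished manuscript*

## Abstract

A payoff is virtual when it exists only in the local records of the other participants. Kiayias and Stouka defined equilibria for such payoffs in a way that does not presuppose consensus. We ask whether the records can be kept consistent, and an indivisible reward assigned fairly, when Byzantine agreement is impossible.

We consider $n$ participants on synchronous authenticated channels, with no public-key infrastructure, proof of work or other setup, facing a static polynomial-time coalition of size $t$. In this model, ledgers and common coins with negligible error require $t<n/3$. We show that the bound moves once an inverse-polynomial error $\epsilon$ is allowed. Assuming one-way functions, for every $t<2n/5$ we construct (i) a ledger that is consistent and live throughout a polynomially long execution, except with probability $\epsilon$, and (ii) a lottery in which each participant is named the winner by all honest participants with probability at least $(1-\epsilon)/n$. Repeating the lottery gives a coalition-safe approximate equilibrium with virtual payoffs.

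We also prove a converse. For $n\ge4$ and $t\ge 2n/5$, no polynomial-time ledger achieves error $1/100$. Neither does any lottery with $O(\log\kappa)$ rounds, where $\kappa$ is the security parameter. This class contains our lottery when $n$ and $\epsilon$ are constant.

## 1 Introduction

A distributed ledger has no bank behind it. A participant owns a reward only to the extent that the others have recorded it. Kiayias and Stouka [1] built their notion of *equilibrium with virtual payoffs* (EVP) on this observation. Every participant keeps its own table of rewards. A deviating coalition is evaluated in the honest table most favourable to it, and a compliant coalition in the least favourable one. The tables may diverge, because consistency is supposed to be an outcome of the protocol and cannot be assumed in the definition of the game.

This raises a question that [1] leaves unanswered: what can be done with virtual payoffs where consensus is unattainable? The question is sharpest for an indivisible reward, such as the right to produce the next block. The winner should be drawn fairly, and an honest winner should be recognised by every honest participant. One would also like a common ledger in which to record the outcome.

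The classical setting in which consensus is unattainable is a network with no trusted setup and a coalition of one third of the participants [2, 3]. Byzantine agreement then fails with constant probability, however long the protocol runs. Signatures do not help, since the coalition can show different keys to different participants. Cohen, Haitner, Omri and Rotem [4] proved that coin flipping is impossible too: if the honest participants agree with overwhelming probability, the coalition can dictate the outcome. Ledgers that tolerate larger coalitions rely on a public-key infrastructure (PKI) or on a scarce resource such as hashing power.

We show that ledgers and lotteries behave differently from Byzantine agreement. Without any setup, their error can be driven to zero for all coalitions below two fifths.

### 1.1 Our Results

**Execution model.** There are $n$ participants, connected by synchronous authenticated channels, and a static polynomial-time adversary that controls at most $t$ of them. We keep the reward functions of [1], but there is no proof-of-work oracle and participation has no cost. The positive results assume one-way functions. The negative results are unconditional.

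**Ledgers and lotteries beyond one third.** Let $t<2n/5$ and let $\epsilon$ be inverse polynomial. Except with probability $\epsilon$, the honest participants can agree on a *roster*: a polynomial-size set of verification keys that contains all of theirs (Theorem 1). They do not learn who owns which key, so this does not give Byzantine agreement. It does give a ledger, whose error $\epsilon$ is incurred once for the whole execution, and a fair lottery, which is in particular a nearly uniform common coin (Theorem 2). Repeated lotteries form an EVP for relative rewards (Theorem 3).

**The threshold.** For $n\ge4$ and $t\ge2n/5$, no polynomial-time ledger and no lottery with $O(\log\kappa)$ rounds has error $1/100$ (Theorem 4). Between the two thresholds, inverse-polynomial error is the best possible: for $t\ge n/3$, an $r$-round protocol has error $\Omega(1/r)$ (Theorem 5).

| | $t<n/3$ | $n/3\le t<2n/5$ | $t\ge 2n/5$ |
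|---|---|---|---|
| Byzantine agreement | $0$ | constant | constant |
| Ledger | $0$ | **any inverse polynomial** | **constant** |
| Fair lottery | negligible $^{(*)}$ | **any inverse polynomial** | **constant** $^{(\dagger)}$ |

*Figure 1: The best achievable error without setup, for fixed $n\ge4$. Bold entries are proved here, and the others follow from [2, 3, 5]. $(*)$ With private channels. $(\dagger)$ For protocols with $O(\log\kappa)$ rounds.*

**Why two fifths.** The proof of the one-third bound in [3] lets the coalition simulate a network of fictitious participants around the honest ones. We show that a coalition below $2n/5$ can only present a network whose balls grow *linearly* with their radius. Such a network can be cut at random into pieces of bounded size, and the honest participants are unlikely to be separated, wherever they sit in it. Our protocol makes this cut even though the coalition controls almost every vertex and may describe the network differently to each honest participant. At $2n/5$ the coalition can simulate an expander, which has no such cut.

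Our protocols establish feasibility, and their polynomial costs are large. We leave open whether a lottery with more than $O(\log\kappa)$ rounds can pass $2n/5$. For ledgers there is no such gap.

### 1.2 Other Related Work

The closest work is [4]. For $t\ge n/3$, its attack forces the outcome of an $r$-round protocol with disagreement probability $\delta$, except with probability $O(r\delta)$. It says nothing once $\delta$ is well above $1/r$, and we know of no earlier setup-free coin or ledger with vanishing error in that range. Theorem 5 adapts the ring argument of [4]. Detectable broadcast [6] needs no setup and tolerates any $t<n$, but lets the coalition force an abort. Common coins for $t<n/3$ go back to [5, 7].

Pseudonymous key sets have been built from computational puzzles [8, 9], which prevent the coalition from simulating many participants. Our coalition may simulate any polynomial number of them. Game-theoretic leader election has been studied for agents who prefer any agreed outcome to a failure [10], and with a broadcast channel [11]. Our notion of a fair lottery is the maximin fairness of [11], evaluated in the least favourable honest view as in [1].

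We borrow several techniques. Deleting edges whose endpoints have few common neighbours comes from the trust graphs of [12]. Running the Dolev–Strong protocol [13] with nested sets of acceptable signers follows [8]. The random partition follows Linial and Saks [14] and Bartal [15], the schedule uses Linial's colour reduction [16], and the committee coin is the majority protocol of Awerbuch et al. and Cleve [17]. Theorem 4 combines the covering method of [3] with the known principle that local algorithms cannot strongly correlate neighbours on a regular tree [18].

## 2 Our Model

The participants are $S=\{P_1,\dots,P_n\}$, with $n\ge3$. Every pair shares an authenticated channel, and a message sent in a round arrives at the end of that round. There is no broadcast channel, PKI or common random string. Honest participants run in strict polynomial time in $\kappa$.

The adversary $\mathcal A$ and the environment, which supplies the inputs, are non-uniform probabilistic polynomial-time (PPT) machines. Before the execution, $\mathcal A$ picks a coalition $T$ with $|T|\le t<n$. We write $H=S\setminus T$. The adversary is rushing and reads all messages. Our negative results hold even if the channels are private.

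Both $n$ and $1/\epsilon$ are bounded by polynomials in $\kappa$, and $0<\epsilon<1$. Probability bounds are required for all sufficiently large $\kappa$. One-way functions are assumed secure against non-uniform PPT machines.

### 2.1 Lotteries with Virtual Payoffs

Following [1], $R^j_J$ denotes the reward of a set $J\subseteq S$ in the view of $P_j$. Its minimum and maximum over honest $P_j$ are $R^{\min}_J$ and $R^{\max}_J$.

A *lottery* is a protocol without inputs in which every participant names one member of $S$. We put $R^j_J=1$ if $P_j$ names a member of $J$, and $R^j_J=0$ otherwise.

**Definition 1.** A lottery is *$(t,\epsilon)$-fair* if, for every adversary and every honest $P_i$,
$$\Pr\big[R^{\min}_{\{P_i\}}=1\big]\ge \frac{1-\epsilon}{n}.$$

These events are disjoint. Hence fairness implies $\mathbb E[R_T^{\max}]\le |T|/n+\epsilon$: the coalition can barely improve its chance of being credited by even one honest participant.

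### 2.2 Ledgers

A *ledger protocol* has an initial phase followed by polynomially many epochs of fixed length. At the start of an epoch each participant receives a transaction in $\{0,1\}^\kappa$. At its end the participant appends a *block*, which is a set of transactions.

**Definition 2.** A ledger is *$(t,\epsilon)$-robust* if, for every adversary and environment, the following holds with probability at least $1-\epsilon$. In every epoch, all honest participants append the same block, and this block contains all their transactions of that epoch.

**Remark 1.** A block does not say which participant submitted which transaction. Reliable attribution would give broadcast, which is impossible for $t\ge n/3$.

### 2.3 Equilibria with Virtual Payoffs

We use the relative-rewards utility $U^j_T=R^j_T/R^j_S$, with minimum $U^{\min}_T$ and maximum $U_T^{\max}$ over honest $P_j$.

**Definition 3** ([1], with zero multiplicative error). A protocol is a *$(t,0,\delta)$-EVP* if, for every adversary and environment,
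$$U_T^{\max}(\mathcal E')\le U_T^{\min}(\mathcal E)+\delta$$
with overwhelming probability. Here $\mathcal E'$ is an execution with that adversary, and $\mathcal E$ is an independent execution of the same length in which $T$ follows the protocol.

## 3 Agreeing on a Roster

**Theorem 1.** *Assume one-way functions exist and let $t<2n/5$. There is a polynomial-time protocol without setup in which each participant generates a signature key pair and outputs a set of at most*
$$m=O\big(n^2\epsilon^{-1}\log(n/\epsilon)\big)$$
*verification keys. With probability at least $1-\epsilon$, all honest participants output the same set, and it contains all their keys. The protocol takes $\mathrm{poly}(n,1/\epsilon)\cdot(\log\log\kappa)^2$ rounds.*

This section describes the protocol. The proofs of the theorem and of the lemmas below are in Appendix B.

### 3.1 Thick Graphs

Write $N[x]$ for the neighbourhood of a vertex $x$, including $x$ itself. A graph is *thick* if
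$$|N[x]|\le n\ \text{ for every vertex }x,\qquad |N[x]\cap N[y]|\ge n-t\ \text{ for every edge }xy.$$
The next lemma is the only place where the protocol's analysis uses $t<2n/5$.

**Lemma 1.** *If $t<2n/5$, every ball of radius $b\ge1$ in a thick graph has at most $5n^2b$ vertices.*

A *card* consists of a verification key $x$, a set of at most $n$ keys that contains $x$, and a valid signature on that set under $x$. We say that $x$ *lists* these keys. Cards with the same key and the same set are identified. Two cards with the same key and different sets form a *conflict* at that key.

Let $\Sigma$ be a set of cards with distinct keys. Its *mutual graph* joins two distinct keys of $\Sigma$ when each lists the other. The *cell* of a key $w$ is the union of all thick subgraphs of the mutual graph that lie inside $N[w]$. It is computed by starting from the subgraph induced on $N[w]$ and deleting edges that violate thickness until none remains. Let $\Gamma(\Sigma)$ be the graph on the keys of $\Sigma$ whose edges are those of all the cells.

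**Lemma 2.**

1. *$\Gamma(\Sigma)$ is thick.*
2. *If $\Sigma'\subseteq\Sigma$, then $\Gamma(\Sigma')\subseteq\Gamma(\Sigma)$.*
3. *Any $n-t$ or more keys of $\Sigma$ that list one another form a clique in $\Gamma(\Sigma)$.*
4. *Every edge $xy$ of $\Gamma(\Sigma)$ is an edge of $\Gamma(\Sigma')$, where $\Sigma'$ consists of the cards whose keys are within distance $2$ of $x$ in $\Gamma(\Sigma)$.*

### 3.2 Parameters and Subroutines

| Notation | Value | Role |
|---|---|---|
| $a$, $\beta$ | $\lceil\log_2(4/\epsilon)\rceil$, $\ 2^{-a}$ | a radius stops growing with probability $\beta$ per step |
| $D$ | least $D\ge1$ with $5n^2(D+1)(1-\beta)^D\le\epsilon/4$ | largest radius |
| $m$ | $5n^2(D+1)$ | largest committee |
| $\rho$ | $7D+8$ | distance up to which honest graphs agree |
| $L$ | $5n^2(\rho+1)$ | length of Phase 2 |
| $\eta_0$ | $\epsilon/(4mDa)$ | bias of one coin |

Note that $D=O(\epsilon^{-1}\log(n/\epsilon))$.

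The first subroutine lets a committee of keys toss a coin, even if only one key is honest.

**Lemma 3.** *For inverse-polynomial $\eta$ and a set $K$ of at most $m$ keys, there is a procedure $\mathsf{Coin}(K,\eta)$ with $\mathrm{poly}(m,1/\eta)$ rounds and the following properties.*

1. *Let an honest participant whose key is in $K$ run the procedure. Conditioned on any history up to its start, that participant's output bit is within statistical distance $\eta$ of uniform.*
2. *If all honest participants run it together with the same $K$, which contains all their keys, and no signature is forged, they output the same bit.*

The adversary might correlate coins that are tossed at the same time. The second subroutine gives nearby committees different time slots.

**Lemma 4.** *Consider graphs on keys in which balls of radius $2D+2$ have at most $2m$ vertices. A polynomial-time rule assigns each vertex one of $O(m^2(\log m+\log\log\kappa)^2)$ slots, so that distinct vertices within distance $2D+2$ get different slots. The slot of $u$ depends only on the subgraph induced by the ball of radius $6D+6$ around $u$.*

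### 3.3 The Protocol

We identify an honest participant $P$ with its key. Every message is sent to all participants, including the sender. Every signed message carries a tag that identifies its phase and instance.

**Phase 1: exchanging cards.** $P$ generates a key pair and sends its verification key. It then sends a card that lists the keys it received, at most one from each participant. The cards received in this round, at most one per sender, are *offered at time* $0$.

Another $4L$ rounds follow, and time $s$ is the end of the $s$-th of them. For $s\le s'$, let $\Sigma_P(s,s')$ be the set of cards offered to $P$ by time $s$ at whose keys $P$ knows no conflict at time $s'$. In round $s+1$, $P$ sends two things.

- An *offer*: the cards of $\Sigma_P(s,s)$ whose keys are within distance $2L+2$ of $P$ in $\Gamma(\Sigma_P(s,s))$.
- A *complaint*: two conflicting cards for every key at which $P$ knows a conflict and for which it has been offered a card.

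Cards in complaints count as evidence of conflicts, but do not count as offered.

At the end, for $0\le s\le2L$, $P$ computes $\Gamma_P^s=\Gamma(\Sigma_P(s,4L-s))$. Let $G_P^s$ be the subgraph of $\Gamma_P^s$ induced by the ball of radius $s+1$ around $P$.

**Phase 2: admitting edges.** This phase has steps $s=0,\dots,L$, with one round between consecutive steps. For an edge $e$ of $G_P^s$, let $V_P^s(e)$ be the ball of radius $\rho+1$ in $G_P^{L+s}$ around the lexicographically smaller endpoint of $e$.

At step $s$, $P$ *admits* every edge $e$ of $G_P^s$ that it has not yet admitted and on which it holds signatures by $s$ distinct keys of $V_P^s(e)$. It then signs $e$ and sends these $s+1$ signatures. Let $\widehat G_P$ be the graph formed by $P$ and the admitted edges.

**Phase 3: choosing a centre.** All distances are now taken in $\widehat G_P$. The *candidates* of $P$ are the keys within distance $D+1$ of $P$. Lemma 4 gives them distinct slots. The *committee* $K_u$ of a candidate $u$ is the ball of radius $D+1$ around $u$.

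The slots have equal length and are run in order. In the slot of $u$, $P$ calls $\mathsf{Coin}(K_u,\eta_0)$ a total of $Da$ times in sequence and splits the bits into $D$ words of length $a$. The *radius* $\tau_u$ is the number of words before the first all-zero word, or $D$ if there is none.

Candidate $u$ *captures* $P$ if their distance is at most $\tau_u$. In particular, $P$ captures itself. Finally, $P$ outputs $K_u$ for the earliest candidate $u$ that captures it.

## 4 Ledgers, Lotteries and Incentives below Two Fifths

Most keys in a roster may belong to the coalition. This is harmless, because both Dolev–Strong broadcast and $\mathsf{Coin}$ need only one honest key.

**Theorem 2.** *Assume one-way functions exist and let $t<2n/5$. The following exist without setup.*

1. *A $(t,\epsilon)$-robust ledger whose initial phase is the protocol of Theorem 1 and whose epochs last $m$ rounds.*
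2. *A lottery with $\mathrm{poly}(n,1/\epsilon)\cdot(\log\log\kappa)^2$ rounds in which, for every adversary and every $P_i\in S$, all honest participants name $P_i$ with probability at least $(1-\epsilon)/n$. In particular, it is $(t,\epsilon)$-fair.*

Now fix polynomially many indivisible prizes, with public values $w_s\in[0,1]$ and total value $W\ge\kappa$. Award them one after another, each by a fresh run of this lottery with fresh keys.

**Theorem 3.** *Assume one-way functions exist, let $t<2n/5$, and let $\delta\in(0,1)$ be constant. With $\epsilon=\delta/4$, the repeated lottery is a $(t,0,\delta)$-EVP for relative rewards. This remains true if the deviating coalition collects every prize that at least one honest participant assigns to it.*

The proofs are in Appendix C.

**Remark 2.** An EVP alone is easy to obtain here, for example by giving every prize to $P_1$. The point of Theorem 3 is that the equilibrium coexists with a fair and commonly recognised draw of each prize.

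## 5 Negative Results

**Theorem 4.** *Let $n\ge4$ and $t\ge2n/5$.*

1. *There is no $(t,1/100)$-robust ledger, even with a single epoch.*
2. *There is no $(t,1/100)$-fair lottery with $O(\log\kappa)$ rounds. More generally, every $r$-round lottery violates this guarantee against an adversary running in time $2^{O(r)}\mathrm{poly}(\kappa)$.*

Theorems 2 and 4 give a characterisation.

**Corollary 1.** *Assume one-way functions exist, and fix $n\ge4$ and $t<n$. The following are equivalent.*

- *$t<2n/5$.*
- *A $(t,\epsilon)$-robust ledger exists for every constant $\epsilon>0$.*
- *A $(t,\epsilon)$-fair lottery with $O(\log\kappa)$ rounds exists for every constant $\epsilon>0$.*

The error in Theorem 2 cannot be made negligible.

**Theorem 5.** *Let $t\ge n/3$. A $(t,\epsilon)$-robust ledger that produces its first block after $r$ rounds has $\epsilon\ge1/(r+2)$. A $(t,\epsilon)$-fair lottery with $r$ rounds has $\epsilon\ge1/(8r+5)$.*

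The proofs are in Appendix D.

**Comparison with weak fairness.** Under deviations, the weak fairness of [1] protects only the combined share of the honest participants. Its analogue for one prize asks for a fair draw when nobody deviates, and for $\mathbb E[R^{\max}_T]\le|T|/n+\epsilon$ in general.

Given one-way functions, this is achievable for every $t<n$. By [6], the honest participants can either all obtain the same list of $n$ keys, including their own, or all abort, and they do not abort if nobody deviates. In the first case they draw a winner with $\mathsf{Coin}$, as in Appendix C. In the second case each names itself. The threshold for lotteries therefore comes from protecting each honest participant individually.

## Appendix A. Standard Tools

**Cryptography.** One-way functions give a pseudorandom generator $F:\{0,1\}^\kappa\to\{0,1\}^{3\kappa}$ [20]. They also give existentially unforgeable signatures [19], with deterministic verification and keys of a fixed length $\lambda=\mathrm{poly}(\kappa)$.

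An execution is *clean* if the honest keys are distinct and no honest participant receives a valid signature, under an honest key, on a message that the key's owner has not yet signed. An execution is clean except with negligible probability.

**Broadcast** [13]. Suppose all honest participants hold the same set $K$ of at most $m$ keys, which contains all their keys. For a sender $x\in K$, the Dolev–Strong protocol takes $m$ rounds. In a clean execution all honest participants obtain the same value, possibly $\bot$, and this is the sender's value if $x$ is honest.

In round $s$ the protocol accepts a value that carries signatures by $s$ distinct keys of $K$, including $x$. Since it only counts keys, it does not matter which participant holds which key.

**Expanders** [22]. For every $M=6\cdot2^k$ with $k\ge0$, there is a 3-regular bipartite graph on $M$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$. These graphs are obtained from $K_{3,3}$ by repeated 2-lifts.

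By the Rayleigh bound, at least $(3-2\sqrt2)Mp(1-p)$ edges leave any set of $pM$ vertices. Sum this over the level sets of an arbitrary function $g$ on the vertices. Each cut edge is counted twice, there are $3M/2$ edges, and $(3-2\sqrt2)/3>0.057$. Hence
$$\Pr_{xy\text{ an edge}}[g(x)\ne g(y)]\ \ge\ 0.057\cdot\Pr_{x,y\text{ independent}}[g(x)\ne g(y)],\tag{1}$$
where edges and vertices are chosen uniformly.

## Appendix B. Proofs Regarding the Roster Protocol

### B.1 Proof of Lemma 1

If $x$ and $y$ are both adjacent to $z$, then $N[x]$ and $N[y]$ each contain at least $n-t$ of the at most $n$ vertices of $N[z]$. Therefore
$$|N[x]\cap N[y]|\ge n-2t>n/5.\tag{2}$$

Divide the vertices into layers by their distance from the centre of the ball. The *parents* of a vertex are its neighbours in the previous layer, and its *children* are its neighbours in the next one.

*Step 1: if $v$ is not the centre, any two grandchildren of $v$ have a common parent.* Let $u$ be a parent of $v$. The children of $v$ lie in $N[v]\setminus N[u]$, so there are at most $t$ of them. If $y$ is a grandchild of $v$, every vertex of $N[v]\cap N[y]$ is both a child of $v$ and a parent of $y$. By (2) there are at least $n-2t$ such vertices. Since $2(n-2t)>t$, the sets belonging to two grandchildren intersect.

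*Step 2: if $v$ is in layer 1 and $j\ge2$, any two descendants of $v$ in layer $j$ have a common parent.* For $j=2$ the common parent is $v$. Let $y,y'$ be descendants of $v$ in layer $j+1$. They have parents $x,x'$ that are descendants of $v$. By induction, $x$ and $x'$ have a common parent $z$ in layer $j-1\ge1$. Then $y$ and $y'$ are grandchildren of $z$, and Step 1 applies.

*Step 3: counting.* Fix a descendant $y$ of $v$ in layer $j\ge2$. By Step 2 and (2), every descendant $y'$ of $v$ in that layer has $|N[y]\cap N[y']|>n/5$. On the other hand,
$$\sum_{y'}|N[y]\cap N[y']|\le\sum_{z\in N[y]}|N[z]|\le n^2.$$
So $v$ has fewer than $5n$ descendants in layer $j$. Layers 0 and 1 together have at most $n$ vertices, and hence every later layer has fewer than $5n^2$. ∎

### B.2 Proof of Lemma 2

Closed neighbourhoods in the mutual graph have at most $n$ vertices, and common neighbourhoods only grow under unions. So a union of thick subgraphs is thick, which gives (1). Adding cards preserves every thick subgraph, which gives (2). A clique on at least $n-t$ keys is thick and lies in the neighbourhood of each of its members, which gives (3).

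For (4), let $xy$ be an edge of the cell of $w$, and let $I$ be the set of non-isolated vertices of that cell. Add to the cell all edges from $w$ to $I\setminus\{w\}$. These are edges of the mutual graph. In the resulting graph every $z\in I$ has $N[z]\subseteq N[w]$ and $|N[z]|\ge n-t$, so the graph is still thick. By maximality, the added edges were already in the cell.

Thus $w\in I$, and all of $I$ is within distance 2 of $x$ in $\Gamma(\Sigma)$. The cards of $I$ alone produce every edge of this cell. ∎

### B.3 Proof of Lemma 3

*The procedure.* Let $k$ be the least odd integer with $k\ge(2m/\eta)^2$. All messages are sent by Dolev–Strong broadcast with key set $K$. A participant records its own broadcasts as it sent them.

First, every $x\in K$ broadcasts a random string $z_x\in\{0,1\}^{3\kappa}$. A missing or malformed string is replaced by zero. Following Naor [21], a commitment to a bit $c$ is the tuple $(F(\sigma_x)\oplus c\,z_x)_{x\in K}$, with independent seeds $\sigma_x$. It is opened by revealing $c$ and the seeds. By pseudorandomness it is hiding for every choice of the strings $z_x$.

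Then $k$ tosses are made in sequence. Initially all keys are *active*. In a toss, the active keys commit to random bits one after another in lexicographic order. They then open one after another in the reverse order. If all openings are valid, the value of the toss is the XOR of the bits. Otherwise the toss is *spoiled*: its value is 0, and the keys without a valid opening become inactive.

The output is the majority of the $k$ values. The procedure is padded to $m(1+2mk)$ rounds. Property (2) follows from the correctness of broadcast.

*Proof of property (1).* We work in the view of one honest participant $P$ and do not assume that broadcast is correct. Except with probability $2^{-\kappa}$, its string $z_P$ is not of the form $F(\sigma)\oplus F(\sigma')$. Condition on this.

Consider toss $j$, and let $c$ be the bit of $P$. For an active key $x$ that precedes $P$, put $c_x=1$ if component $P$ of its commitment lies in $z_P\oplus\mathrm{range}(F)$, and $c_x=0$ otherwise. By the choice of $z_P$, any valid opening by $x$ reveals $c_x$. Let $O$ be the XOR of the bits validly opened by the active keys that follow $P$. Define
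$$Y_j=c\oplus O\oplus\bigoplus_{x\text{ active},\ x<P}c_x .$$
If the toss is not spoiled, its value is $Y_j$.

Fix the entire history up to the moment when $P$ draws $c$. This fixes $Y_1,\dots,Y_{j-1}$ and all the $c_x$. The bit $O$ is determined before $P$ opens, so it can be sampled in polynomial time from the fixed history and the commitment of $P$. By hiding,
$$\big|\Pr[O=c]-\tfrac12\big|\le\nu$$
for a negligible $\nu$. One $\nu$ serves for all histories, since the worst history can be given to a distinguisher as advice. Hence $(Y_1,\dots,Y_k)$ is within statistical distance $k\nu$ of uniform.

Every spoiled toss deactivates a key other than $P$, so fewer than $m$ tosses are spoiled. The output can therefore differ from the majority of the $Y_j$ only if $\sum_jY_j$ is one of the first $m$ integers above $k/2$. For uniform bits, each value of this sum has probability at most $1/\sqrt k$, and the majority is uniform. So the output is within
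$$m/\sqrt k+k\nu+2^{-\kappa}\le\eta$$
of uniform for large $\kappa$. ∎

### B.4 Proof of Lemma 4

Call two distinct vertices *close* if their distance is at most $2D+2$. Every vertex is close to fewer than $2m$ others.

Suppose the vertices carry colours of $\ell$ bits, with close vertices coloured differently. Let $p$ be the least prime above $2m\ell$. Read the colour of $u$ as the coefficient vector of a polynomial $f_u$ of degree below $\ell$ over $\mathbb F_p$. Two distinct such polynomials agree at fewer than $\ell$ points. So there is a least $\xi\in\mathbb F_p$ with $f_u(\xi)\ne f_v(\xi)$ for every $v$ close to $u$. Recolour $u$ with $(\xi,f_u(\xi))$. Close vertices again get different colours, now of length $2\lceil\log_2p\rceil$.

Start with the keys as colours and recolour three times. The successive primes are $O(m\lambda)$, $O(m(\log m+\log\kappa))$ and $O(m(\log m+\log\log\kappa))$. The final colour is the slot. Each recolouring looks a distance $2D+2$ further, so the slot depends only on the induced ball of radius $6D+6$. ∎

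### B.5 The Honest Graphs Agree Locally

In this subsection the first two phases are clean, and $P,Q$ are honest and possibly equal.

**Lemma 5.** *$H$ is a clique in every $G_P^s$. For $0\le s<2L$ we have $G_P^s\subseteq G_Q^{s+1}$.*

*Proof.* Honest cards list one another, are offered at time 0, and are never in conflict. The first claim follows from Lemma 2(3).

Let $e$ be an edge of $G_P^s$. By Lemma 2(4), $e$ is an edge of $\Gamma(\Sigma')$ for a set $\Sigma'\subseteq\Sigma_P(s,4L-s)$ whose keys are within distance $s+3\le2L+2$ of $P$ in $\Gamma_P^s$. By Lemma 2(2), $\Gamma_P^s\subseteq\Gamma(\Sigma_P(s,s))$. So $P$ offers all of $\Sigma'$ in round $s+1$.

Suppose that $Q$ knew a conflict at a key of $\Sigma'$ at time $4L-s-1$. This time is at least $s+1$, so $Q$ has been offered a card with that key, and it complains in round $4L-s$. Then $P$ knows the conflict at time $4L-s$, contrary to $\Sigma'\subseteq\Sigma_P(s,4L-s)$.

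Hence $\Sigma'\subseteq\Sigma_Q(s+1,4L-s-1)$, and $e$ is an edge of $\Gamma_Q^{s+1}$. Every vertex of $G_P^s$ is joined to $P$ by a path of at most $s+1$ such edges, and $Q$ is equal or adjacent to $P$. So all these vertices lie within distance $s+2$ of $Q$ in $\Gamma_Q^{s+1}$. ∎

Taking $Q=P$ shows that $\widehat G_P\subseteq G_P^L$. Thus $\widehat G_P$ and all the $G_P^s$ are subgraphs of thick graphs, and their balls satisfy the bound of Lemma 1. In particular, committees have at most $m$ keys, and Lemma 4 applies to $\widehat G_P$. The edges within $H$ are admitted at step 0, so $H$ is a clique in $\widehat G_P$.

**Lemma 6.** *Let $u$ be at distance $d$ from $P$ in $\widehat G_P$, and let $d+b+1\le\rho$. Then the balls of radius $b$ around $u$ in $\widehat G_P$ and in $\widehat G_Q$ induce the same graph.*

*Proof.* We first show the following claim.

$(\star)$ *Every edge $e$ of $\widehat G_P$ with an endpoint within distance $\rho$ of $P$ belongs to $\widehat G_Q$.*

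Let $P$ admit $e$ at step $s$. Since $\widehat G_P\subseteq G_P^{L+s}$, we have $P\in V_P^s(e)$. The $s$ signers on which $P$ relied do not include $P$, which had not signed $e$ before. So $P$ sends signatures by $s+1$ distinct keys of $V_P^s(e)$. By Lemma 1,
$$s+1\le|V_P^s(e)|\le5n^2(\rho+1)=L,$$
so step $s+1$ exists. By Lemma 5, $e$ is an edge of $G_Q^{s+1}$ and $V_P^s(e)\subseteq V_Q^{s+1}(e)$. Hence $Q$ admits $e$ by step $s+1$. This proves $(\star)$.

All vertices of $P$'s ball around $u$ are within distance $d+b$ of $P$. By $(\star)$, the graph induced by this ball is contained in the one induced by $Q$'s ball. A shortest path from $P$ to $u$ also lies in $\widehat G_Q$, so $u$ is within distance $d+1$ of $Q$ there. Since $d+1+b\le\rho$, exchanging $P$ and $Q$ gives the reverse inclusion. ∎

### B.6 Proof of Theorem 1

*Efficiency.* By Lemma 1, an honest offer has at most $5n^2(2L+2)$ cards, and longer offers are ignored. This bounds the number of offered keys, and so the length of honest complaints, by a fixed polynomial. In Phase 2, $P$ sends at most $L+1$ signatures for each edge of $G_P^L$. Messages that exceed these bounds are ignored too. The honest running time is therefore a polynomial that does not depend on the adversary.

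The first two phases take $O(L)$ rounds. Every slot of Phase 3 takes $\mathrm{poly}(n,1/\epsilon)$ rounds, so Lemma 4 gives the stated total.

*The relevant centres.* Fix a clean history of the first two phases. Let $C$ be the set of keys $u$ that are within distance $D$ of some honest $Q$ in $\widehat G_Q$. Radii never exceed $D$, so only keys of $C$ can capture honest participants.

Let $u\in C$. By Lemma 6 with $b=6D+6$, all honest participants see the same ball of radius $6D+6$ around $u$. Let $d_u\le D$ be the distance from $u$ to the nearest honest key. Since $H$ is a clique, every honest key is at distance $d_u$ or $d_u+1$ from $u$. It follows that:

- $u$ is a candidate of every honest participant, and so $|C|\le m$;
- all honest participants compute the same slot for $u$ and the same committee $K_u\supseteq H$;
- by Lemma 3(2), they obtain the same radius $\tau_u$, provided the execution stays clean.

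Let $u^*$ be the earliest key of $C$ with $\tau_{u^*}\ge d_{u^*}$. It exists because $H\subseteq C$. No earlier key captures an honest participant. If $\tau_{u^*}>d_{u^*}$, then $u^*$ captures all of them, and they all output $K_{u^*}$. It remains to bound the probability that $\tau_{u^*}=d_{u^*}$.

*Uniform bits.* Suppose first that all the bits are independent and uniform. Then the radii are independent, with
$$\Pr[\tau_u\ge j]=(1-\beta)^j\ \ (j\le D),\qquad\Pr[\tau_u=j]=\beta\Pr[\tau_u\ge j]\ \ (j<D).$$
The event $u^*=u$ is the intersection of $\{\tau_u\ge d_u\}$ with an event about earlier radii. So if $d_u<D$,
$$\Pr[u^*=u,\ \tau_u=d_u]=\beta\Pr[u^*=u].$$
If $d_u=D$, the left side is at most $(1-\beta)^D$. Summing over $u\in C$ gives
$$\Pr[\tau_{u^*}=d_{u^*}]\le\beta+m(1-\beta)^D\le\epsilon/2.$$

*Actual bits.* Fix one honest participant. Its candidates have distinct slots, so it obtains the at most $mDa$ bits belonging to $C$ one after another. By Lemma 3(1), their joint distribution is within $mDa\,\eta_0=\epsilon/4$ of uniform.

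The protocol therefore fails with probability at most $3\epsilon/4$, plus the negligible probability that the execution is not clean. This is at most $\epsilon$ for large $\kappa$. ∎

## Appendix C. Proofs Regarding Ledgers, Lotteries and Incentives

### C.1 Proof of Theorem 2

(1) Run the roster protocol. In each epoch, every key of the roster broadcasts a transaction, and the block is the set of valid results. If the roster protocol succeeds and the whole execution is clean, then all honest blocks of an epoch are equal and contain all honest transactions. By B.6, this fails with probability at most $3\epsilon/4$ plus a negligible term.

(2) Put $\epsilon'=\epsilon/(4n)$ and $h=\lceil\log_2(1/\epsilon')\rceil$. Run the roster protocol with error $\epsilon'$. Each participant then calls $\mathsf{Coin}(K,\epsilon'/h)$ on its roster $K$, $h$ times in sequence. It reads the bits as an integer $y$ and names $P_{1+(y\bmod n)}$.

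For uniform bits, every participant is named with probability at least $1/n-2^{-h}\ge1/n-\epsilon'$. By Lemma 3(1), the bits of a fixed honest participant are within $\epsilon'$ of uniform after any clean run of the roster protocol. The other honest participants obtain the same bits unless the roster protocol fails or the execution is not clean. So all of them name $P_i$ with probability at least $1/n-3\epsilon'$ minus a negligible term. This is at least $(1-\epsilon)/n$ for large $\kappa$. ∎

### C.2 Proof of Theorem 3

Fix an adversary and a set $J\subseteq S$. Let $X_s$ indicate that all honest participants name a member of $J$ in lottery $s$. Any earlier history can be given to a non-uniform adversary as advice, so Theorem 2(2) yields
$$\mathbb E[X_s\mid\text{history}]\ge|J|/n-\epsilon .$$
The martingale differences $w_s(X_s-\mathbb E[X_s\mid\text{history}])$ are bounded in absolute value by $w_s$, and $\sum_sw_s^2\le W$. By Azuma's inequality,
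$$\sum_sw_sX_s\ge\big(|J|/n-2\epsilon\big)W\tag{3}$$
except with probability $e^{-\epsilon^2W/2}\le e^{-\epsilon^2\kappa/2}$.

Every honest view has total reward $W$. In the deviating execution, apply (3) with $J=H$. The prizes that some honest participant assigns to $T$ are then worth at most $(|T|/n+2\epsilon)W$. In the compliant execution, apply (3) with $J=T$, which gives $U_T^{\min}\ge|T|/n-2\epsilon$. The gain in utility is at most $4\epsilon=\delta$. ∎

## Appendix D. Proofs of the Negative Results

A *covering system* is a network of machines, each running the honest code of some participant with independent coins. That participant is the machine's *label*. Every machine is wired to exactly one machine of each other label.

A *scenario* is a set of at least $n-t$ pairwise wired machines. Their joint behaviour is that of the honest participants in a real execution, in which the adversary corrupts the missing labels and simulates the rest of the system.

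If the system has polynomial size, the guarantees of Definitions 1 and 2 hold in every scenario for all large $\kappa$. Otherwise a non-uniform adversary and environment could choose a violating scenario for infinitely many $\kappa$.

### D.1 Proof of Theorem 4

*The partition.* We split $S$ into nonempty sets $A,B_1,B_2,B_3$ such that
$$|A|\le t,\qquad|B_i|+|B_j|\le t\ \ (i\ne j),\qquad\alpha:=|A|/n\in[1/4,1/2].$$
For $n=4$ we have $t\ge2$, and singletons will do. For $n\ge5$, take $|A|=\lceil2n/5\rceil$ and split the remaining $\lfloor3n/5\rfloor\ge3$ participants as evenly as possible. Any two of these parts have total size at most $\lceil\frac23\lfloor3n/5\rfloor\rceil\le\lceil2n/5\rceil\le t$. Put $B=B_1\cup B_2\cup B_3$.

*The system.* Take the expander of Appendix A on $M$ vertices. By König's theorem, its edges have a proper colouring with colours $1,2,3$. Place a fully wired copy of $A$ at each left vertex and a fully wired copy of $B$ at each right vertex. For an edge $uv$ of colour $i$, with $u$ on the left, wire every machine at $u$ to every machine at $v$ whose label is in $B_i$.

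This is a covering system, and it has two kinds of scenarios that we use:

- all machines at a right vertex, with $T=A$;
- for an edge $uv$ of colour $i$, all machines at $u$ together with the $B_i$ machines at $v$, with $T=B\setminus B_i$.

Suppose that the protocol meets its guarantee with $\epsilon=1/100$.

*(1) Ledgers.* Honest participants run in polynomial time, so a block has at most $\mu$ elements for some polynomial $\mu$. Choose $M$ with $100\mu\le M<200\mu$, and give distinct transactions to all machines. Choose a representative machine at each vertex $x$, and let $g(x)$ be its first block.

For an edge $uv$, the scenario of the edge and the scenario of its right endpoint share a machine. So $\Pr[g(u)\ne g(v)]\le2\epsilon$.

Call a vertex $y$ *good* if $g(y)$ contains the transaction of its representative. Each vertex is good with probability at least $1-\epsilon$. For every $x$, at most $\mu$ good vertices $y$ have $g(y)=g(x)$. Two independent uniform vertices therefore have equal blocks with probability at most $\epsilon+\mu/M\le0.02$.

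Taking expectations in (1) gives $0.02\ge0.057\cdot0.98$, a contradiction.

*(2) Lotteries.* Let the lottery have $r$ rounds, and choose $M$ with $300\cdot4^r\le M<600\cdot4^r$. The system can be simulated in time $2^{O(r)}\mathrm{poly}(\kappa)$. Put $g(x)=1$ if some machine at $x$ names a member of $A$, and $g(x)=0$ otherwise.

For every vertex $x$ and every $P_j\in B$, some scenario contains all machines at $x$ and a machine labelled $P_j$. By fairness, all machines at $x$ name $P_j$ with probability at least $(1-\epsilon)/n$. These events are disjoint, so
$$\Pr[g(x)=1]\le1-(1-\epsilon)(1-\alpha)=(1-\epsilon)\alpha+\epsilon .$$
The scenario of an edge $uv$ contains every label of $A$, and has machines at both $u$ and $v$. By fairness,
$$\Pr[g(u)=g(v)=1]\ge(1-\epsilon)\alpha .$$
Together, these bounds give $\Pr[g(u)\ne g(v)]\le2\epsilon$ for every edge, and $\Pr[g(x)=1]\in[0.24,0.51]$ for every vertex.

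The value $g(x)$ depends only on the coins at vertices within distance $r$ of $x$. So $g(x)$ and $g(y)$ are independent when the distance between $x$ and $y$ exceeds $2r$. They then differ with probability at least
$$\min_{p,p'\in[0.24,\,0.51]}\big(p+p'-2pp'\big)>0.364,$$
as one checks at the corners of the square. A ball of radius $2r$ has at most $3\cdot4^r\le M/100$ vertices. Taking expectations in (1) gives
$$0.02\ge0.057\cdot0.99\cdot0.364>0.0205,$$
a contradiction. ∎

### D.2 Proof of Theorem 5

Split $S$ as evenly as possible into three groups. Each has size at most $t$ and at most $n/2$. On a cycle of length $6(r+1)$, place a copy of group $x\bmod3$ at position $x$, and wire all machines at equal or adjacent positions. Any two adjacent positions form a scenario. Choose a representative machine at each position.

*Ledgers.* Give the representative at position 0 a uniformly random transaction, and give fixed transactions to all other machines. With probability at least $1-(r+1)\epsilon$, the guarantee holds for all the pairs $(0,1),\dots,(r,r+1)$. The random transaction then appears in the first block of the representative at position $r+1$.

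After $r$ rounds, the view of that machine is independent of the transaction, and its block has polynomial size. So $1-(r+1)\epsilon$ is at most a negligible quantity. This gives $\epsilon\ge1/(r+2)$ for large $\kappa$.

*Lotteries.* Every representative shares a scenario with every label. It therefore names each participant with probability at least $(1-\epsilon)/n$. Let $g(x)$ be the group of the participant named by the representative at $x$.

Let $J$ be the set of labels at positions $x$ and $x+1$. The two representatives name the same member of $J$ with probability at least $(1-\epsilon)|J|/n$. Each names some member of $J$ with probability at most $(1-\epsilon)|J|/n+\epsilon$. If $g(x)\ne g(x+1)$, then they disagree and at least one of them names a member of $J$. Hence $\Pr[g(x)\ne g(x+1)]\le2\epsilon$.

The values $g(0)$ and $g(2r+1)$ are independent. No group exceeds $n/2$, so they differ with probability at least $(1-\epsilon)/2$. Thus $2\epsilon(2r+1)\ge(1-\epsilon)/2$, which is equivalent to $\epsilon\ge1/(8r+5)$. ∎
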